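# Nonparametric Multiple Regression without Dependence Rates: One Fixed Design for All Stationary Errors

Claude

*Autonomous unpublished manuscript*

Suppose that $Y_i=g(x_i)+\varepsilon_i$, $i=1,\ldots,n$, where the experimenter chooses $x_i\in[0,1]^p$ and the errors are centered and serially dependent. Given bandwidths $h_n\to0$ such that $nh_n^p$ is regularly varying with positive index, we construct a deterministic design and a tapered local average $g_n(x)$. Its random part is the sum of a shift common to all $x$ and a remainder. For every stationary error sequence in $L^q$, $1\le q\le2$, the remainder obeys, up to a constant, the moment bound for independent errors. For every stationary ergodic $L^2$-mixingale, however slowly its mixingale numbers decrease, the remainder is asymptotically normal with the variance for independent errors. The estimator is strongly consistent at continuity points of $g$ for all integrable stationary ergodic errors. We also characterize the weights that give normality for all these mixingales. For nonnegative, evenly spread weights, polynomial growth of the effective sample size is necessary. At almost every uniform random design, every local linear smoother violates the variance bound for some Gaussian mixingale.

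## 1. INTRODUCTION AND DEFINITIONS

Let $A=[0,1]^p$, and suppose that at time $i$ we observe

$$Y_i^{(n)}=g(x_i)+\varepsilon_i^{(n)},\qquad i=1,\ldots,n,$$

where $g$ is an unknown bounded function on $A$, the points $x_i\in A$ are nonrandom, and the errors have mean zero. We study linear smoothers and their effective sample sizes,

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i^{(n)},\qquad n_x=\Big(\sum_iW_{ni}^2(x)\Big)^{-1}.$$

Georgiev [8] treated these estimators for independent errors. Fan [7] proved weak and universal consistency for mixingale errors, with no rate of decay, and did not consider strong consistency. Under rate conditions, and with $n_x$ growing at least as a power of $n$, Theorems 2.6 and 3.1 of [7] assert further that $g_n(x)$ is asymptotically normal and that

$$\operatorname{Var}g_n(x)\sim s_n^2(x):=\sum_iW_{ni}^2(x)\,E(\varepsilon_i^{(n)})^2 .\tag{1}$$

Dependence would then have no first-order effect.

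These two assertions fail for general weights. Average $\lfloor n^{4/5}\rfloor$ consecutive observations, and let $\xi_i$ be independent random signs. For $\varepsilon_i=\xi_i+\xi_{i-1}$, the ratio of the two sides of (1) tends to 2. For $\varepsilon_i=\xi_i-\xi_{i-1}$, the sum telescopes and has no normal limit.

The standard limit theorems for weighted sums [10, 14, 17] account for the autocovariances and impose a quantitative condition on the dependence. When the design points are visited from left to right, long memory lowers even the optimal rate of convergence (Hall and Hart [9]). Randomizing the design removes much of this effect [3, 5, 19], but in those results probabilities are averaged over the design.

Our aim is to show that one suitably ordered *fixed* design makes (1) and normality true with no rate condition at all. One qualification is unavoidable. Dependence of very long range imitates a constant added to $g$, so we write

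$$g_n(x)-Eg_n(x)=\bar\varepsilon_n+Z_n(x),\qquad \bar\varepsilon_n=\sum_i\bar W_{ni}\varepsilon_i^{(n)},\tag{2}$$

where the weights $\bar W_{ni}=O(1/n)$ do not depend on $x$. The shift $\bar\varepsilon_n$ cancels from every comparison $g_n(x)-g_n(y)$. It is negligible under a rate condition much weaker than that of [7].

Section 2 constructs the design, which depends on the bandwidths but not on the errors. It then proves moment bounds and strong laws for arbitrary stationary errors. Section 3 proves (1) and normality for $Z_n(x)$ under ergodic mixingale errors, and characterizes all weights with this property. The moment bounds and the normal limit allow smooth heterogeneity in time. Section 4 shows that polynomial growth of $n_x$ is necessary for nonnegative, evenly spread weights. It also shows that a design drawn at random loses an unbounded factor in worst-case variance, however the local weights are chosen.

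We end this section with notation and definitions. Put $e(\omega)=\exp(2\pi\sqrt{-1}\,\omega)$. For a finitely supported real sequence $v$, let $|v|_1$ and $|v|_2$ be its usual norms, and let

$$\hat v(\omega)=\sum_iv_i\,e(i\omega),\qquad \|v\|_*=\sup_{\omega\in\mathbb R/\mathbb Z}|\hat v(\omega)|\ \ge|v|_2 .$$

Weights are zero outside $1\le i\le n$. Throughout, $T$ is an invertible measure-preserving map of a probability space, and $\|\cdot\|_q$ is the norm of $L^q$.

**Definition 1.1.** The errors are *smoothly heterogeneous in $L^q$* if

$$\varepsilon_i^{(n)}=f_{i/n}\circ T^i,\qquad f_t=\sum_{k\ge0}\eta_k\cos\pi kt,\qquad E\eta_k=0,\qquad [f]_q:=\sum_k\|\eta_k\|_q<\infty .$$

They are *stationary* if $f_t=\eta_0$ for all $t$. In that case we write $\varepsilon_i$.

**Definition 1.2.** Such errors, with $q=2$, form an *ergodic mixingale* if $T$ is ergodic and there are increasing $\sigma$-fields $\mathcal F_i=T^{-i}\mathcal F_0$ such that, for each $k$,

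$$\|E(\eta_k\mid\mathcal F_{-r})\|_2+\|\eta_k-E(\eta_k\mid\mathcal F_r)\|_2\to0\qquad(r\to\infty).$$

**Definition 1.3.** An array $v_n=(v_{ni})$ with $|v_n|_2\to1$ is *universally normal* if $\sum_iv_{ni}\varepsilon_i\to N(0,E\varepsilon_0^2)$ in distribution for every stationary ergodic mixingale.

**Remark 1.1.** Any twice continuously differentiable curve $t\mapsto f_t$ of centered elements of $L^q$ satisfies Definition 1.1. Definition 1.2 covers every centered square-integrable function of a stationary strongly mixing process, with no rate of mixing or of near epoch dependence. Definition 1.3 is a distributional counterpart of the universal consistency studied in [7].

## 2. CONSISTENCY RESULTS

We use the following assumptions. A third is stated once the design has been defined.

**Assumptions.** (A1) The errors are smoothly heterogeneous in $L^q$ for some $1\le q\le2$.

(A2) $h_n\to0$, and $m_n=nh_n^p$ is regularly varying with index $\alpha\in(0,1]$.

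The first lemma shows that $\|\cdot\|_*$ is the quantity to control.

**Lemma 2.1.** (i) *Under (A1),*
$$\Big\|\sum_iv_i\varepsilon_i^{(n)}\Big\|_q\le[f]_q\,|v|_1^{2/q-1}\|v\|_*^{2-2/q}.$$

(ii) *If $\sup_n\|v_n\|_*=\infty$, there is a stationary Gaussian ergodic mixingale with $\sup_n\operatorname{Var}(\sum_iv_{ni}\varepsilon_i)=\infty$.*

**Proof.** (i) The operator $F\mapsto\sum v_iF\circ T^i$ has norm at most $|v|_1$ on $L^1$. By the spectral theorem it has norm at most $\|v\|_*$ on $L^2$. Multiplying $v_i$ by $\cos(\pi ki/n)$ increases neither bound. Apply the Riesz–Thorin theorem and sum over $k$.

(ii) The functional $\varphi\mapsto\int_0^{1/2}|\hat v_n|^2\varphi$ on $L^1[0,1/2]$ has norm $\|v_n\|_*^2$. By the Banach–Steinhaus theorem, these functionals are unbounded at some $\varphi$, which we may take nonnegative. Extend $\varphi$ evenly. The two-sided moving average of independent $N(0,1)$ variables whose coefficients are the Fourier coefficients of $\sqrt\varphi$ has spectral density $\varphi$ and satisfies Definition 1.2. ∎

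We therefore need $\|W_n(x)-\bar W_n\|_*=O(m_n^{-1/2})$, with no logarithmic loss. The following arithmetic rule will provide it.

Let $Q$ be a prime, $N\ge1$ an integer and $K_0$ a divisor of $Q-1$. Put

$$K=K_0\,\frac{Q^N-1}{Q-1},\qquad L=KQ.\tag{3}$$

Choose $\gamma$ with $\mathbb F_{Q^N}=\mathbb F_Q(\gamma)$. Let $\operatorname{ind}$ be the discrete logarithm to a fixed generator of $\mathbb F_{Q^N}^*$, with $\operatorname{ind}0=0$. Give the integer $l$ the *label*

$$c(l)=l+\operatorname{ind}(\gamma+l)\pmod K,\tag{4}$$

where $l$ is read modulo $Q$ in $\gamma+l$. Let $S_c=\{0\le l<L:c(l)=c\}$.

We use the following case of Weil's bound (Perel'muter and Shparlinski [16]; Katz [11] for $a=0$). For every nontrivial multiplicative character $\chi$ of $\mathbb F_{Q^N}$, with $\chi(0)=0$, and every integer $a$,

$$\Big|\sum_{t\in\mathbb F_Q}\chi(\gamma+t)\,e(at/Q)\Big|\le N\sqrt Q .\tag{5}$$

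For $N=1$ this is the classical bound for Gauss sums.

**Lemma 2.2.** (i) *Each $S_c$ has $Q$ elements.*

(ii) *If $\rho$ has Lipschitz constant $\Lambda$ on $[0,1]$ and $\rho(0)=\rho(1)=0$, then for all $c$ and $\omega$,*
$$\Big|\sum_{l=0}^{L-1}\rho(l/L)\big(1_{S_c}(l)-K^{-1}\big)e(l\omega)\Big|\le4\Lambda N\sqrt Q .$$

(iii) *For $0<j<Q$ and any labels $c,c'$, at most $Q/K+2$ elements $l\in S_c$ have $l+j\in S_{c'}$.*

**Proof.** (i) Since $K$ divides $Q^N-1$, it is prime to $Q$. Identify $\mathbb Z_L$ with $\mathbb Z_Q\times\mathbb Z_K$. Then $S_c$ is the graph $\{(t,\,c-\operatorname{ind}(\gamma+t)):t\in\mathbb Z_Q\}$.

(ii) Consider the character $(t,r)\mapsto e(at/Q+a'r/K)$ of $\mathbb Z_L$. If $a'\equiv0\pmod K$, its sum against $1_{S_c}-K^{-1}$ is zero. Otherwise $\chi(y)=e(-a'\operatorname{ind}y/K)$ is a nontrivial multiplicative character. The sum then has modulus at most $N\sqrt Q+1$ by (5), the extra 1 allowing for $\gamma+t=0$.

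Now write $\omega=(a+\theta)/L$, with $a$ an integer and $|\theta|\le1/2$. The function $\rho(t)e(\theta t)$ vanishes at 0 and 1. Its periodic extension is bounded by $\Lambda/2$ and has Lipschitz constant at most $3\Lambda$. By Parseval's identity and the Cauchy–Schwarz inequality, the moduli of its Fourier coefficients sum to at most $\Lambda/2+3\Lambda/\sqrt{12}\le2\Lambda$. Insert its Fourier series at $t=l/L$ and apply the preceding bound to each term.

(iii) Such an $l$ is determined by $t=l\bmod Q$. By (4), the ratio $(\gamma+t+j)/(\gamma+t)$ lies in a fixed coset $yH$ of the group $H$ of nonzero $K$th powers, unless its numerator or denominator vanishes. The exception concerns two values of $t$ and occurs only if $N=1$. The order of $H$ is $(Q-1)/K_0$, so $H\subset\mathbb F_Q^*$.

If $N=1$, the ratio is injective in $t$ and $|H|\le Q/K$, which gives the claim. If $N\ge2$, the ratio divided by $y$ equals its own $Q$th power, so

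$$y^Q(\gamma+t+j)(\gamma^Q+t)=y(\gamma^Q+t+j)(\gamma+t).$$

This polynomial equation has degree at most two and fails at $t=-\gamma$. It has at most two solutions. ∎

The next lemma shows that $K$ and $Q$ can be given any prescribed orders of magnitude.

**Lemma 2.3.** *Let $z$ exceed an absolute constant, let $\kappa\ge1$, and put $N=1+\lfloor\log\kappa/\log z\rfloor$. There are a prime $Q\in(z,2z]$ and a number $K$ of the form (3) with $\kappa/4\le K\le2^{N+1}\kappa$.*

**Proof.** Let $\Psi(z;d)$ be the sum of the von Mangoldt function over the integers up to $z$ that are congruent to 1 modulo $d$, and let $\phi$ be Euler's function. The Bombieri–Vinogradov theorem and its extension by Bombieri, Friedlander and Iwaniec [2] give

$$\sum_{y\le d<2y}\big|\Psi(z;d)-z/\phi(d)\big|=o(z)\qquad\text{uniformly in }1\le y\le\sqrt z .$$

Hence $\sum_{y\le d<2y}(\Psi(2z;d)-\Psi(z;d))\ge z/4-o(z)$. Proper prime powers contribute only $z^{1/2+o(1)}$. So for each such $y$ there is a prime $Q\in(z,2z]$ for which $Q-1$ has a divisor in $[y,2y)$.

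Write $\kappa=yz^{N-1}$ with $1\le y<z$. If $y\le\sqrt z$, let $K_0$ be the divisor just found. Otherwise find $Q$ with a divisor $d\in[z/y,2z/y)$ of $Q-1$, and put $K_0=(Q-1)/d$. In both cases $y/4\le K_0\le2y$. Finally, $z^{N-1}\le(Q^N-1)/(Q-1)\le2^Nz^{N-1}$. ∎

**The design.** Assume (A2). Fix $0<\delta\le2^{-6-1/\alpha}$ and a large integer $n_1$. Given $n_b$, apply Lemma 2.3 with

$$z=\delta^2m_{n_b},\qquad \kappa=\delta^{-1}h_{n_b}^{-p}$$

to obtain $Q_b$, $K_b$ and $L_b=K_bQ_b$. Put $n_{b+1}=n_b+L_b$. *Block $b$* consists of the times $n_b+l$, $0\le l<L_b$. Let $S_{bc}$ be the set of those times for which (4) gives $c(l)=c$.

Cut $A$, one coordinate at a time, into $K_b$ boxes $A_{bc}$ of equal volume and of diameter $O(K_b^{-1/p})$. For $i\in S_{bc}$, let $x_i$ be any point of $A_{bc}$. The points before time $n_1$ are arbitrary. This defines one infinite sequence $x_1,x_2,\ldots$.

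Since $\log\kappa/\log z\to(1-\alpha)/\alpha$, every block has $N\le1+1/\alpha$ if $n_1$ is large. Hence

$$\delta n_b/4\le L_b\le2^{3+1/\alpha}\delta n_b\le n_b/8 .$$

Let $\mathcal B_n$ be the set of blocks contained in $[\delta n,n]$. For large $n$ their number is bounded, they cover at least half of the sample, and by regular variation

$$L_b\asymp n,\qquad Q_b\asymp m_n,\qquad K_b\asymp h_n^{-p}\qquad(b\in\mathcal B_n).\tag{6}$$

**The estimator.** Let $\tau(t)=\min\{1,t/\delta,(1-t)/\delta\}$, and put $\tau_i=\tau(l/L_b)$ for $i=n_b+l$ in block $b$. Let $u_{bc}$ be the probability vector proportional to $\tau_i$ on $S_{bc}$. Let $\bar u_b$ be the probability vector proportional to $\tau_i$ on the whole block. With $\beta_b=L_b/\sum_{b'\in\mathcal B_n}L_{b'}$, define

$$W_n(x)=\sum_{b\in\mathcal B_n}\beta_b\sum_cw_{nbc}(x)\,u_{bc},\qquad \bar W_n=\sum_{b\in\mathcal B_n}\beta_b\,\bar u_b .\tag{7}$$

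Thus $g_n$ smooths the tapered box means within each block and then averages over blocks. The smoothing weights are arbitrary, subject to the following condition.

(A3) For some constant $D$, $\sum_cw_{nbc}(x)=1$, $\sum_c|w_{nbc}(x)|\le D$, and $w_{nbc}(x)=0$ unless $A_{bc}$ is within distance $Dh_n$ of $x$.

In the rest of this section and in Section 3, $g_n$, $\bar\varepsilon_n$ and $Z_n$ refer to (2) and (7) at this design.

**Theorem 2.4.** *Assume (A1)–(A3). There are constants $C$ and $n_0$, depending neither on $x$ nor on the errors, such that for $n\ge n_0$ and all $x\in A$,*

$$m_n/C\le n_x\le Cm_n,\qquad \max_i|W_{ni}(x)|\le C/m_n,\qquad \|W_n(x)-\bar W_n\|_*\le Cm_n^{-1/2},$$

*and*

$$\|Z_n(x)\|_q\le C\,[f]_q\;m_n^{-(1-1/q)} .\tag{8}$$

**Proof.** Let $t_b$ and $t_{bc}$ be the sums of $\tau_i$ over block $b$ and over $S_{bc}$. Then $t_b\sim(1-\delta)L_b$. Lemma 2.2(ii) at $\omega=0$ gives $t_{bc}=t_b/K_b+O(\sqrt{Q_b})$, so $t_{bc}\sim(1-\delta)Q_b$ uniformly in $c$. On block $b$,

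$$u_{bc}-\bar u_b=\frac{\tau\,(1_{S_{bc}}-K_b^{-1})}{t_{bc}}+\Big(\frac{t_b}{K_bt_{bc}}-1\Big)\bar u_b .$$

Since $\|\bar u_b\|_*=1$, Lemma 2.2(ii) yields

$$\|u_{bc}-\bar u_b\|_*\le CQ_b^{-1/2}.\tag{9}$$

By (A3),

$$W_n(x)-\bar W_n=\sum_{b\in\mathcal B_n}\beta_b\sum_cw_{nbc}(x)(u_{bc}-\bar u_b).\tag{10}$$

The bound on $\|\cdot\|_*$ follows from (6), (9) and (10). Also $|W_n(x)-\bar W_n|_1\le D+1$, so Lemma 2.1(i) gives (8).

The entries of $u_{bc}$ are $O(1/m_n)$, hence so are those of $W_n(x)$, and $\sum_iW_{ni}^2(x)\le C/m_n$. By (6) and a comparison of volumes, only boundedly many boxes receive weight. So $W_n(x)$ has $O(m_n)$ nonzero entries. These sum to 1, which gives $n_x\le Cm_n$. ∎

**Remark 2.1.** The exponent in (8) is that of the von Bahr–Esseen inequality for independent summands. Here the errors need not be mixing, or even ergodic.

**Theorem 2.5.** *Assume (A2) and (A3), and let the errors be stationary with $E|\varepsilon_0|^q<\infty$, $1\le q<2$. For each $x\in A$,*

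$$m_n^{1-1/q}Z_n(x)\to0\quad\text{almost surely.}$$

*If the errors are also ergodic, then $g_n(x)\to g(x)$ almost surely at each continuity point $x$ of $g$.*

**Proof.** Block $b$ is used only when $n_b\le n\le n_b/\delta$. Over that whole range, only boundedly many of its labels receive weight at $x$. By (6) and (10), it suffices to prove, for any nonrandom labels $c=c_b$, that

$$Q_b^{1-1/q}\sum_i(u_{bc}-\bar u_b)_i\,\varepsilon_i\to0\quad\text{almost surely.}$$

By (A2), $\liminf m_{n_{b+1}}/m_{n_b}>1$. Hence each interval $[2^k,2^{k+1})$ contains $Q_b$ for boundedly many $b$. With $X=|\varepsilon_0|^q$, it follows that

$$\sum_bQ_b\,1(Q_b<X)\le CX,\qquad \sum_bQ_b^{1-2/q}X^{2/q}\,1(Q_b\ge X)\le CX.\tag{11}$$

In block $b$ write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'=\varepsilon_i1(|\varepsilon_i|^q\le Q_b)$. By (9) and the spectral theorem, the normalized sum formed with $\varepsilon_i'$ has second moment at most $CQ_b^{1-2/q}E[X^{2/q}1(X\le Q_b)]$. These bounds are summable by (11), so this part tends to zero almost surely.

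The probability that $\varepsilon_i''\ne0$ for some $i\in S_{bc}$ is at most $Q_bP(X>Q_b)$, which is also summable. So $\sum_i(u_{bc})_i\varepsilon_i''$ is eventually zero.

Finally, for any fixed $M$ and all large $b$,

$$Q_b^{1-1/q}\sum_i(\bar u_b)_i|\varepsilon_i''|\le\frac C{n_{b+1}}\sum_{i\le n_{b+1}}|\varepsilon_i|^q\,1(|\varepsilon_i|^q>M).$$

By Birkhoff's theorem, the right side converges to $C$ times the conditional expectation of $X1(X>M)$ given the invariant $\sigma$-field. This tends to zero as $M\to\infty$, proving the first assertion.

The sequence $\bar W_n$ has total variation $O(1/n)$. In the ergodic case, summation by parts and Birkhoff's theorem therefore give $\bar\varepsilon_n\to0$ almost surely. By (A3), $Eg_n(x)\to g(x)$ at continuity points. ∎

**Remark 2.2.** For $N=1$ and $K=Q-1$, the sets $S_c$ are essentially the Sidon sets of Ruzsa [18]. Related character sums occur in the power sum problem [13, Chap. 5]. The truncation in Theorem 2.5 follows Etemadi [6]. The idea that Weil's bound, being free of logarithms, gives $L^1$ results for sparse ergodic averages is due to Christ [4].

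**Example 2.1.** Let $k$ be a continuous, compactly supported density with $k(0)>0$. Take $w_{nbc}(x)$ proportional to $k((x-z_{bc})/h_n)$, where $z_{bc}$ is the center of $A_{bc}$. Since $K_bh_n^p\ge(1-o(1))\delta^{-\alpha}/4$, the boxes are small relative to $h_n$ when $\delta$ is small. Then (A3) holds with nonnegative weights. At interior points, Riemann sums and the bound $|u_{bc}|_2^2\le1/t_{bc}$ give

$$\limsup_n\ \frac{nh_n^p}{n_x}\le(1+o(1))\int k^2\qquad(\delta\to0).$$

So blocking and tapering cost an arbitrarily small fraction of the usual effective sample size.

If $g$ is Hölder of order $s\le1$ and $h_n=n^{-1/(2s+p)}$, every difference $g(x)-g(y)$ is estimated with mean square error $O(n^{-2s/(2s+p)})$. This is the optimal rate for independent normal errors. Here it holds uniformly over all stationary errors of variance at most 1.

**Example 2.2.** If $\alpha>1/2$, we may take $N=1$ and $\gamma=0$. Rule (4) becomes $c(l)=l+\operatorname{ind}l\pmod K$, with the discrete logarithm taken modulo the prime $Q$.

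The constants can be small. For $\rho(t)=\sin\pi t$, the Fourier coefficients in the proof of Lemma 2.2(ii) have moduli $2|\cos\pi\theta|/(\pi|1-4(k-\theta)^2|)$. Their sum telescopes and is at most $4/\pi$. Hence the box mean $(\pi/2Q)\sum_{l\in S_c}\sin(\pi l/L)\varepsilon_l$, less its average over $c$, has variance at most $4(1+Q^{-1/2})^2E\varepsilon_0^2/Q$ for every stationary sequence.

## 3. ASYMPTOTIC NORMALITY

We now restrict the errors to be mixingales, still with no rate and only two moments. Recall $s_n^2(x)$ from (1).

**Theorem 3.1.** *Assume (A2) and (A3). Let the errors be a smoothly heterogeneous ergodic mixingale with $\|f_t\|_2>0$ for all $t\in[0,1]$.*

(i) *For every $x\in A$, $\operatorname{Var}Z_n(x)\sim s_n^2(x)$.*

(ii) *For any distinct $y_1,\ldots,y_d\in A$, the variables $Z_n(y_k)/s_n(y_k)$ converge jointly in distribution to independent $N(0,1)$ variables.*

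(iii) *If $g$ is continuous at $x$, then $\sum_iW_{ni}^2(x)(Y_i^{(n)}-g_n(x))^2/s_n^2(x)\to1$ in probability.*

Thus the standard errors for independent data are valid for the comparisons $g_n(x)-g_n(y)$. The next theorem identifies exactly which weights behave in this way.

**Theorem 3.2.** *An array with $|v_n|_2\to1$ is universally normal if and only if the following two conditions hold:*

(B1) $\sup_n\|v_n\|_*<\infty$;

(B2) $\sum_iv_{ni}v_{n,i+j}\,e(i\omega)\to0$ *for all integers $j\ge0$ and all $\omega\in\mathbb R/\mathbb Z$ with $(j,\omega)\ne(0,0)$.*

The proofs rest on two lemmas. The first is the mean ergodic theorem in the form given by Blum and Eisenberg [1]. The second uses a martingale decomposition as in Hannan [10], with (B1) taking the place of his summability condition.

**Lemma 3.3.** *Let $T$ be ergodic, $\sup_n|a_n|_1<\infty$, and $\hat a_n(\omega)\to0$ for all $\omega\ne0$. Then $\sum_ia_{ni}(F\circ T^i-EF)\to0$ in $L^1$ for every $F\in L^1$.*

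**Proof.** For $F\in L^2$, the spectral measure of $F-EF$ has no atom at 0, and dominated convergence applies. The general case follows by density. ∎

Let (B2′) denote (B2) with an additional factor $\rho(i/n)$ in the sum, required for every Lipschitz function $\rho$.

**Lemma 3.4.** *Let the errors be an ergodic mixingale, and let $v_n$ satisfy (B1) and (B2′). For stationary errors, (B2) may replace (B2′). Put $U_n=\sum_iv_{ni}\varepsilon_i^{(n)}$ and $\sigma_n^2=\sum_iv_{ni}^2\|f_{i/n}\|_2^2$. Then, for every real $u$,*

$$EU_n^2-\sigma_n^2\to0,\qquad Ee^{\sqrt{-1}\,uU_n}-e^{-u^2\sigma_n^2/2}\to0,\qquad \Big\|\sum_iv_{ni}^2(\varepsilon_i^{(n)})^2-\sigma_n^2\Big\|_1\to0 .$$

**Proof.** By (B1), $|v_n|_2$ is bounded. By (B2) and dominated convergence,

$$\max_iv_{ni}^2\le\int_0^1\Big|\sum_iv_{ni}^2e(i\omega)\Big|\,d\omega\to0 .$$

Put $d_{kj}=\{E(\eta_k\mid\mathcal F_j)-E(\eta_k\mid\mathcal F_{j-1})\}\circ T^{-j}$ and

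$$f_t^{(r)}=\sum_{k\le r}\cos(\pi kt)\sum_{|j|\le r}d_{kj}\circ T^j .$$

By Definition 1.2, $[f-f^{(r)}]_2\to0$ as $r\to\infty$. By Lemma 2.1(i), (B1) and the Cauchy–Schwarz inequality, replacing $f$ by $f^{(r)}$ changes each of the three quantities in the statement by $O([f-f^{(r)}]_2)$, uniformly in $n$. We may therefore assume $f=f^{(r)}$. The third assertion now follows on expanding $f_{i/n}^2$ and applying Lemma 3.3 to each of its finitely many terms.

For the other two, write $U_n=\sum_lD_{nl}$, where

$$D_{nl}=\sum_{k\le r}\sum_{|j|\le r}v_{n,l-j}\cos\big(\pi k(l-j)/n\big)\,d_{kj}\circ T^l .$$

These are martingale differences for $(\mathcal F_l)$. Expand $\sum_lD_{nl}^2$. For each $(k,j,k',j')$ we obtain a weighted sum of the variables $(d_{kj}d_{k'j'})\circ T^l$. Up to a fixed shift of the index and an error of $\ell^1$ norm $O(1/n)$, its weights are $v_{ni}v_{n,i+|j-j'|}\rho(i/n)$, with $\rho(t)=\cos\pi kt\,\cos\pi k't$. For stationary errors only $\rho=1$ occurs.

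Lemma 3.3 gives $\sum_lD_{nl}^2-EU_n^2\to0$ in $L^1$. In $EU_n^2$, the terms with $j\ne j'$ tend to zero by (B2′) at $\omega=0$. The terms with $j=j'$ add up to $\sigma_n^2$, by orthogonality of martingale differences. This proves the first assertion.

Finally, $|D_{nl}|\le b_{nl}\,F\circ T^l$, where $F=\sum_{k,j}|d_{kj}|\in L^2$ and $b_{nl}=\sum_{|j|\le r}|v_{n,l-j}|$. Since $\sum_lb_{nl}^2$ is bounded and $\max_lb_{nl}\to0$, the Lindeberg condition holds. McLeish's martingale central limit theorem [12], applied along subsequences on which $\sigma_n$ converges, gives the second assertion. ∎

**Proof of Theorem 3.1.** The function $\|f_t\|_2$ is continuous and positive, so $s_n^2(x)\asymp1/m_n$. Fix real $a_1,\ldots,a_d$ and put

$$v_n=\sum_k\frac{a_k(W_n(y_k)-\bar W_n)}{s_n(y_k)},\qquad v_n'=\sum_k\frac{a_kW_n(y_k)}{s_n(y_k)} .$$

Theorem 2.4 gives (B1) for $v_n$. Since $|v_n-v_n'|_2^2=O(m_n/n)\to0$, it is enough to check (B2′) for $v_n'$. This sequence is supported on boundedly many sets $S_{bc}$. On each of them it equals $\tau_i$ times a constant that is $O(m_n^{-1/2})$.

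Let $j\ge1$. At most $j$ pairs $(i,i+j)$ straddle the end of a given block, so Lemma 2.2(iii) and (6) give

$$\sum_i|v'_{ni}v'_{n,i+j}|\le Cm_n^{-1}(m_nh_n^p+2+j)\to0 .$$

Let $j=0$ and $\omega\ne0$. By Lemma 2.2(ii),

$$\frac1{Q_b}\sum_{i\in S_{bc}}\tau_i^2\rho(i/n)e(i\omega)=\frac1{L_b}\sum_{i=n_b}^{n_{b+1}-1}\tau_i^2\rho(i/n)e(i\omega)+O(Q_b^{-1/2}).$$

The first term on the right is $O(1/L_b)$, by summation by parts. Thus (B2′) holds.

For large $n$ the vectors $W_n(y_k)$ have disjoint supports, so $\sigma_n^2\to\sum_ka_k^2$. Lemma 3.4 and the Cramér–Wold device give (i) and (ii).

Lemma 3.4 also gives $\sum_iW_{ni}^2(x)(\varepsilon_i^{(n)})^2/s_n^2(x)\to1$ in $L^1$. For each $k$, the sequence $\bar W_{ni}\cos(\pi ki/n)$ has total variation $O(1/n)$, so Lemma 3.3 applies to it. Summing over $k$ yields $\bar\varepsilon_n\to0$ in $L^1$. Hence $g_n(x)\to g(x)$ in probability, and $g(x_i)-g_n(x)=o_P(1)$ uniformly on the support of $W_n(x)$. This proves (iii). ∎

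**Proof of Theorem 3.2.** Sufficiency is contained in Lemma 3.4. For necessity, note that a tight sequence of centered normal laws has bounded variances. So (B1) follows from Lemma 2.1(ii).

To obtain (B2), fix $\omega$. Let $V$ be uniform on the closed subgroup of $\mathbb R/\mathbb Z$ generated by $\omega$, and put $a_i=\cos2\pi(V+i\omega+\theta)$ with $\theta\in\{0,1/4\}$. Let $\xi_i$ be independent $N(0,1)$ variables, independent of $V$. The product of this rotation with the shift of $(\xi_i)$ is ergodic. Both processes below are ergodic mixingales for $\mathcal F_i=\sigma(V,\xi_l:l\le i)$.

Given $V$, their weighted sums are centered normal. By the continuity theorem for Laplace transforms, universal normality forces the conditional variance to converge in probability to $E\varepsilon_0^2$.

For $j=0$ and $\omega\ne0$, take $\varepsilon_i=(1+a_i)^{1/2}\xi_i$. Then $E\varepsilon_0^2=1$, so $\sum_iv_{ni}^2a_i\to0$ in probability. The squares of this sum for the two values of $\theta$ add up to $|\sum_iv_{ni}^2e(i\omega)|^2$. This proves (B2) for $j=0$.

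For $j\ge1$ and any $\omega$, take $\varepsilon_i=\xi_i+a_i\xi_{i+j}$. Then $E\varepsilon_0^2=1+Ea_0^2$, and the conditional variance is

$$|v_n|_2^2+\sum_iv_{ni}^2a_i^2+2\sum_iv_{ni}v_{n,i+j}a_i .$$

The middle term tends to $Ea_0^2$, by the case $j=0$ and Lemma 3.3. So the last term tends to zero in probability, and we conclude as before. ∎

A mild rate condition removes the shift $\bar\varepsilon_n$.

**Corollary 3.5.** *In Theorem 3.1, suppose also that for some $a>\alpha/2$,*

$$\sup_t\big\{\|E(f_t\mid\mathcal F_{-r})\|_2+\|f_t-E(f_t\mid\mathcal F_r)\|_2\big\}=O(r^{-a}).$$

*Then (1) holds, and $(g_n(x)-Eg_n(x))/s_n(x)\to N(0,1)$ in distribution, for every $x\in A$.*

**Proof.** We may assume $a\ne1/2$. Put $P_{ki}=E(\varepsilon_i^{(n)}\mid\mathcal F_{i+2^k})-E(\varepsilon_i^{(n)}\mid\mathcal F_{i-2^k})$ for $k\ge0$, and $P_{-1,i}=0$. The increments $P_{ki}-P_{k-1,i}$ sum over $k$ to $\varepsilon_i^{(n)}$ and have norm $O(2^{-ka})$. For fixed $k$ they are orthogonal at lags of at least $2^{k+1}$. Hence

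$$\|\bar\varepsilon_n\|_2\le C\sum_{k\ge0}2^{-ka}\min\{1,(2^k/n)^{1/2}\}=O(n^{-\min(a,1/2)})=o(m_n^{-1/2}).$$

Now apply (2) and Theorem 3.1. ∎

**Remark 3.1.** Corollary 3.5 recovers the conclusions of Theorems 2.6 and 3.1 of [7] at our design, and it allows long memory. The closest earlier limit theorem without a rate is that of Peligrad and Wu [15], for Fourier weights at almost every frequency. Their exceptional frequencies depend on the process, whereas the weights (7) serve all processes at once.

**Remark 3.2.** Some restriction on heterogeneity is needed. Let $\psi_r\downarrow0$ and let $\xi$ be a random sign revealed at time 1. The array $\varepsilon_i^{(n)}=\psi_n\xi\operatorname{sign}(W_{ni}(x)-\bar W_{ni})$ is a mixingale in the sense of [7], with numbers $\psi_r$. For this array $|Z_n(x)|\asymp\psi_n$, which can decrease arbitrarily slowly.

## 4. SMALL WINDOWS AND RANDOM DESIGNS

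In this section the weights are no longer those of (7). We fix $x$ and a constant $D$, and define $Z_n(x)$ by (2) for any centering weights with $|\bar W_{ni}|\le D/n$.

The first result shows that the positivity of $\alpha$ in (A2) cannot be dropped, whatever the design. Its proof is a moment argument of the kind used for power sums in [13, Chap. 5].

**Theorem 4.1.** *Suppose that $W_{ni}(x)\ge0$, $n_x\to\infty$ and $n_x\max_iW_{ni}(x)\le D$. If $n_x\operatorname{Var}Z_n(x)$ is bounded for each stationary Gaussian ergodic mixingale, then $n_x\ge n^{\alpha}$ for some $\alpha>0$ and all large $n$.*

**Proof.** By Lemma 2.1(ii), $\|W_n-\bar W_n\|_*\le Mn_x^{-1/2}$ for some $M$. Choose an integer $r$ with $(r!)^{1/(2r)}>M+1$. All terms in the expansion of $\int|\hat W_n|^{2r}$ are nonnegative. Keep those in which $r$ distinct indices are matched with a permutation of themselves. This gives

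$$\int_0^1|\hat W_n|^{2r}\ge r!\,\big(n_x^{-1}-r\max_iW_{ni}^2\big)^r=(1-o(1))\,r!\,n_x^{-r}.$$

The corresponding integral for $\bar W_n$ is at most $|\bar W_n|_1^{2r-2}|\bar W_n|_2^2\le D^{2r}/n$. By the triangle inequality in $L^{2r}[0,1]$, for large $n$,

$$(M+1)n_x^{-1/2}\le Mn_x^{-1/2}+Dn^{-1/(2r)} .$$

Hence $n_x\ge n^{1/r}/D^2$. ∎

**Remark 4.1.** The bound on the largest weight is condition (A4)(a) of [7], and the conclusion then yields its condition (A4)(b). That condition is therefore necessary in the present setting.

The second result shows that randomization cannot replace the arithmetic rule (4). The proof uses a Riesz product, as in Sidon's theorem on lacunary series.

**Theorem 4.2.** *Let $x_1,x_2,\ldots$ be independent and uniform on $A$. Let $h_n\to0$ and $m_n=nh_n^p\to\infty$. There is a constant $c_0>0$ such that the following holds with probability tending to one. All real weights with*

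$$\sum_iW_{ni}=1,\qquad W_{ni}=0\ \text{ if }\|x_i-x\|>Dh_n,\qquad|\bar W_{ni}|\le D/n$$

*satisfy*

$$m_n\|W_n-\bar W_n\|_*^2\ge c_0\min\{m_n,\log(1/h_n)\}.\tag{12}$$

*Consequently, for almost every realized design and any sequence of such weights, there is a stationary Gaussian ergodic mixingale for which $\limsup m_n\operatorname{Var}Z_n(x)=\infty$, the design being held fixed.*

**Proof.** Let $S=\{i\le n:\|x_i-x\|\le Dh_n\}$ and $\nu=P(1\in S)\asymp h_n^p$. Put

$$M^2=\min\{n\nu,\tfrac14\log(1/\nu)\}\to\infty,\qquad \lambda=M/\sqrt{n\nu}\le1,\qquad \zeta_i=1_S(i)-\nu .$$

With $c_i(\omega)=\cos2\pi i\omega$, define

$$R=\prod_{i=1}^n(1+\lambda\zeta_ic_i)\ge0,\qquad J=\int_0^1R,\qquad \varphi_k=\int_0^1Rc_k\quad(k\ge1).$$

The $\zeta_i$ are independent and centered. By Bessel's inequality,

$$E\sum_k\varphi_k^2\le E\int_0^1R^2\le(1+\lambda^2\nu)^n\le e^{M^2}\le\nu^{-1/4}.\tag{13}$$

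Next, let $G(\omega,\omega')=n^{-1}\sum_ic_i(\omega)c_i(\omega')$. Then $|G|\le1$, $\iint G=0$ and $\iint G^2=1/(4n)$. We have $EJ=1$. Using $e^y\le1+y+y^2e^{|y|}$, and $\nu\ge1/n$ for large $n$,

$$EJ^2\le\iint e^{M^2(1-\nu)G}\le1+\frac{M^4e^{M^2}}{4n}\to1 .$$

So $J\to1$ in probability.

Let $R_i$ be $R$ with its $i$th factor omitted, and put $a_i=\int R_ic_i$ and $a_i'=\int R_ic_{2i}$. Since $c_i^2=(1+c_{2i})/2$ and $\int R_i=J-\lambda\zeta_ia_i$,

$$\varphi_i=a_i+\tfrac12\lambda\zeta_i\,(J-\lambda\zeta_ia_i+a_i').$$

For $i\in S$ this reads $\varphi_i=\frac12\lambda(1-\nu)J+r_i$, where $|r_i|\le2|a_i|+|a_i'|$.

The variables $a_i$ and $a_i'$ are the conditional expectations of $\varphi_i$ and $\varphi_{2i}$ given $(\zeta_j)_{j\ne i}$. In particular, they are independent of the event $\{i\in S\}$. Jensen's inequality and (13) give

$$E\sum_{i\in S}r_i^2\le\nu\sum_i\big(8E\varphi_i^2+2E\varphi_{2i}^2\big)\le10\,\nu^{3/4}.$$

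Now write $v=W_n-\bar W_n$ and integrate $\operatorname{Re}\hat v$ against $R$. By the Cauchy–Schwarz inequality,

$$J\|v\|_*\ge\sum_iv_i\varphi_i\ge\tfrac12\lambda(1-\nu)J-|W_n|_2\,O_P(\nu^{3/8})-|\bar W_n|_2\,O_P(\nu^{-1/8}),$$

where the random factors do not depend on the weights. Also $|W_n|_2\le\|v\|_*+|\bar W_n|_2$ and $|\bar W_n|_2\le D/\sqrt n=D\lambda\sqrt\nu/M$. The two error terms are therefore $o_P(1)\|v\|_*+o_P(\lambda)$.

With probability tending to one, $\|v\|_*\ge\lambda/3$ for all admissible weights, which is (12). Almost surely, (12) then holds for infinitely many $n$, and Lemma 2.1(ii) gives the last assertion. ∎

**Remark 4.2.** For polynomial bandwidths, a realized random design thus inflates the worst-case variance of every local linear smoother by a factor of order at least $\log n$. At the design of Section 2 the factor is bounded. This does not conflict with [3, 5, 19], because the unfavorable process in Theorem 4.2 depends on the realized design. The theorem does not cover nonlocal or nonlinear estimators. We also leave open whether the taper can be removed, and whether one design can serve all bandwidths.
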